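# Near-Optimal Palettes for Ordered Data: A Constant-Factor Algorithm for Embedding Robinson Metrics in $\mathbb{R}^d$

Claude

*Autonomous unpublished manuscript*

**Abstract—** A colormap should make differences in color proportional to the differences in the data that matter to the viewer. We treat this goal as an optimization problem. The input is a metric on $n$ ordered values whose distances never decrease as two values move apart, known as a Robinson metric. Value differences, quantile differences and hierarchies of modes all give metrics of this form. For every fixed $d\ge2$, we embed any such metric in $\mathbb{R}^d$ with distortion within a constant factor of the minimum, using polynomially many operations on real numbers. The constant depends only on $d$. The same palette also needs the smallest possible gamut up to a constant, and one recursion on intervals gives the order of both optima. Ultrametrics are a special case, for which the best previous ratio known to us is polylogarithmic in the spread. We also find the order of the optimal distortion of $|i-j|^\alpha$ on $n$ evenly spaced values for all $0<\alpha\le1$; it is $\Theta(\log n)$ at $\alpha=1/d$. For targets built from values and from ranks resolved to $1/v$, a sample of size $O(v\log v)$ suffices.

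## 1 Introduction

> In visual perception a color is almost never seen as it really is.
> — Josef Albers, *Interaction of Color*

The sampling method of [1] sets out to find maps from numbers to colors that support undistorted perception. It detects prominent values, estimates quantiles, and spreads the data along palette curves supplied by the user. The user then chooses whether to emphasize variation between modes or within them. The theorems of [1] show that the sample describes the data well. They leave open whether the resulting colors are good, and how good any colors could be.

To ask this precisely, suppose the user states how different each pair of values should look. We call this metric the *target*. A palette is undistorted if its color differences are proportional to the target. Color space has only three dimensions, so some distortion is usually unavoidable, and we would like to minimize it.

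For arbitrary targets this is NP-hard even to approximate within a small power of $n$ [13]. Scalar data, however, is ordered, and widening a range of values should never make its ends look more alike. We show that this one assumption is enough for a constant-factor approximation.

Our results hold in every fixed dimension $d\ge2$, with constants that depend only on $d$:

- For any target that respects the order, we compute a palette whose distortion is within a constant factor of the best possible. The algorithm takes $O(n^4+n^3\log\Delta)$ real arithmetic operations, where the *spread* $\Delta$ is the ratio of the largest target distance to the smallest.
- We give formulas, tight up to constants, for the least distortion of such a target and for the smallest gamut that provides the requested contrast. Our palette attains both at once.
- We derive a constant-factor algorithm for ultrametrics, sharp bounds for power-law targets on evenly spaced values, and a sample size independent of the dataset size for rank-based targets of fixed resolution.

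Section 2 reviews earlier work and Section 3 fixes terminology. Section 4 describes the algorithm, and Section 5 proves matching upper and lower bounds. Section 6 works out the applications, and Section 7 concludes.

## 2 Related Work

Order, uniformity and discriminative power are standard criteria for colormaps. Bujack et al. [6] express them through color distances, and Nardini et al. [14] give procedures that improve a colormap under each one. We know of no comparison with the best possible palette in this literature.

The closest algorithmic work concerns ultrametrics. Bădoiu, Chuzhoy, Indyk and Sidiropoulos [4] showed that minimizing their distortion in the $\ell_\infty$ plane is NP-hard. When the optimum is $c$, they achieve $O(c^3)$ in the plane and $c^{O(d)}$ in $\mathbb{R}^d$. De Berg, Onak and Sidiropoulos [5] used treemap-like partitions to obtain an approximation ratio polylogarithmic in $\Delta$. Both papers bound the optimum by the volume that thickened clusters must occupy, and we borrow this idea. Their argument needs well-separated clusters, which a continuous range of values does not have.

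In metric geometry, dimension conditions that guarantee an embedding with bounded distortion are known for snowflakes [3], ultrametrics [12], and quasicircles and quasiarcs [7, 9]. The metric $|i-j|^{1/d}$ on all positive integers has no such embedding in $\mathbb{R}^d$; see [10]. These results do not estimate the optimal distortion of a given instance.

Altaf and Csörnyei [2] study the one-sided problem of embedding in $\mathbb{R}^d$ without shrinking any distance. They obtain an integral test for translation-invariant distances on an interval. The gamut formula (6) below is a discrete counterpart of that test.

Our construction adapts the three-slab pattern of Peano's curve [15]. The lower bound uses Whitney cubes [17], the isoperimetric inequality, and the standard stopping-time argument for Carleson packing conditions.

## 3 Background

We model color space as $\mathbb{R}^d$ with a norm. CIELAB with the distance $\Delta E$ is the Euclidean case with $d=3$. We work with the $\ell_\infty$ norm $\|\cdot\|$, since passing to the Euclidean norm changes only constants. We write $f\lesssim g$ if $f\le Cg$ for some $C$ that depends only on $d$, and $f\asymp g$ if both directions hold.

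Number the values to be colored $1,\dots,n$ in increasing order, with $n\ge2$. An *ordered target*, or Robinson metric [16], is a metric $\rho$ on these values such that
$$\rho(x,y)\le\rho(a,b)\qquad\text{whenever } a\le x\le y\le b.$$
For an interval $I$ with endpoints $a,b$, its diameter is therefore $\delta(I)=\rho(a,b)$. We write $\rho_{\min}$ for the smallest nonzero distance.

Differences of values and differences of ranks are ordered. So is any ultrametric, once the leaves of its tree are listed in depth-first order. The class is closed under sums, maxima, and increasing concave functions that vanish at zero. Adding an ultrametric emphasizes differences between modes, while a concave function emphasizes small differences within a mode.

A *palette* is an injective map $\varphi:\{1,\dots,n\}\to\mathbb{R}^d$. Its *distortion* is the largest of the ratios $\|\varphi(x)-\varphi(y)\|/\rho(x,y)$ divided by the smallest. It is *non-contracting* if all these ratios are at least 1. The least diameter of a non-contracting palette measures the gamut that the target requires.

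## 4 Mapping Ordered Values to Color

The algorithm first estimates how much room each interval of values needs, and then folds the values into a cube of that size. Put
$$\theta=1-1/d,\qquad \gamma=3^{-\theta}.$$
If three subintervals each need a cube of side $\beta$, their total volume is that of a cube of side $3\gamma\beta$. The whole interval also needs a margin as wide as its diameter. This suggests the following definition.

For integers $a\le b$, a *subdivision of depth $D$* is a sequence of integers $a=x_0\le x_1\le\dots\le x_{3^D}=b$. Its *weight* is
$$\sum_{j=0}^{D}\gamma^j\sum_{i=1}^{3^j}\rho\big(x_{(i-1)3^{D-j}},\,x_{i3^{D-j}}\big).$$
The *bulk* $B(a,b)$ is the supremum of these weights over all subdivisions of all depths. It is finite, since each inner sum is at most $\sum_i\rho(i,i+1)$. Splitting a subdivision into thirds gives
$$B(a,b)=\rho(a,b)+\gamma\max_{a\le x\le y\le b}\big(B(a,x)+B(x,y)+B(y,b)\big).\tag{1}$$
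Define
$$\Gamma=\max_{a<b}\frac{B(a,b)}{\rho(a,b)}.$$

For $a\le x\le y\le b$ we have
$$\begin{gathered}
\rho(a,b)\le B(a,b)\le\Gamma\rho(a,b),\\
B(x,y)\le B(a,b)\le B(a,x)+B(x,b),\\
B(a,b)\ge\rho(a,b)+\gamma\big(B(a,x)+B(x,y)+B(y,b)\big).
\end{gathered}\tag{2}$$
Only the middle line needs comment. For its first inequality, move the two ends of a subdivision outward. For its second, replace $(x_i)$ by the two subdivisions $(\min(x_i,x))$ and $(\max(x_i,x))$ and use the triangle inequality.

We will cut intervals at non-integer points. For real $x\le y$ in $[1,n]$ and $f\in\{\rho,B\}$, set
$$f(x,y)=\int_0^1 f(\lfloor x+\xi\rfloor,\lfloor y+\xi\rfloor)\,d\xi .$$
Both extensions are continuous and piecewise linear. Averaging preserves linear inequalities, so (2) holds for real arguments and $\rho$ is an ordered metric on $[1,n]$. Also $\rho(x,y)\ge\rho_{\min}\min(1,y-x)$.

The following procedure is first called on $[1,n]$ with a cube of side $9B(1,n)$.

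> `fold-palette`$([a,b],P,P')$
>
> **Inputs:** an interval, and opposite corners $P,P'$ of an axis-parallel box
>
> **Output:** a curve $\varphi$ from $P$ to $P'$ inside the box
>
> 1. Set $\varphi(a)=P$ and $\varphi(b)=P'$. Translate, permute and reflect the axes so that $P=0$ and $P'=(\ell_1,\dots,\ell_d)$, with all $\ell_i>0$ and $\ell_1$ largest. Let $g=(\ell_1\cdots\ell_d)^{1/d}$.
> 2. *Straight step.* If $g\ge18B(a,b)$, choose $x$ with $\rho(a,x)=\rho(x,b)$. Recurse on $([a,x],P,P'/2)$ and $([x,b],P'/2,P')$.
> 3. *Fold step.* Otherwise, choose $x<y$ with $B(a,x)=B(x,y)=B(y,b)$. Put $\varepsilon=\rho(a,b)/\min_i\ell_i$ and
> $$P_1=\big(\ell_1/3,\,(1-\varepsilon)\ell_2,\dots,(1-\varepsilon)\ell_d\big),\qquad P_2=\big(2\ell_1/3,\,\varepsilon\ell_2,\dots,\varepsilon\ell_d\big).$$
> Recurse on $([a,x],P,P_1)$, $([x,y],P_1,P_2)$ and $([y,b],P_2,P')$.

A fold traces the letter N through three slabs. Its two turns stop short of the walls of the box, which keeps the curve away from everything outside.

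The point in Step 2 exists by continuity. For Step 3, consider the triangle of all pairs $a\le x\le y\le b$, and let $C_i$ be the closed set on which the $i$th piece has the largest bulk. These sets cover the triangle, and $C_i$ misses the side on which the $i$th piece is a single point. By the Knaster–Kuratowski–Mazurkiewicz lemma they have a common point, which is the required pair.

**Implementation details:** If one piece in (1) is all of $[a,b]$, the equation reads $B=\rho+\gamma B$. Hence $B(a,b)$ is the larger of $\rho(a,b)/(1-\gamma)$ and the best value over splits into shorter intervals. Dynamic programming computes all bulks at integers in $O(n^4)$ operations.

Each step of `fold-palette` is solved by examining $O(n^2)$ linear pieces. To color the $n$ values, we follow only the calls whose intervals contain an integer. We stop when all sides of the box are at most $\rho_{\min}/4$, and give the integer any color in that box.

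## 5 Bulk and the Best Possible Palette

This section proves the main theorem. We make no effort to keep the constants small.

**Theorem 5.1.** *Fix $d\ge2$, and let $\rho$ be an ordered target on $n$ values with spread $\Delta$.*

- *The least distortion of a palette in $\mathbb{R}^d$ is $\asymp\Gamma$.*
- *The least diameter of a non-contracting palette in $\mathbb{R}^d$ is $\asymp B(1,n)$.*
- *One non-contracting palette that meets both bounds can be computed in $O(n^4+n^3\log\Delta)$ real arithmetic operations.*

*Proof.* We use Theorems 5.2 and 5.4, which are proved below. Theorem 5.4 gives the lower bound on the diameter. A palette of distortion $c$ can be scaled so that $\rho(x,y)\le\|\varphi(x)-\varphi(y)\|\le c\rho(x,y)$. The colors of $[a,b]$ then have diameter at most $c\rho(a,b)$, so Theorem 5.4 also gives $\Gamma\lesssim c$.

Theorem 5.2 gives both upper bounds. Stopping early moves each color by at most $\rho_{\min}/4$, so the computed palette is non-contracting after we scale it by 2. Its distortion is still $\lesssim\Gamma$.

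Each step divides $g$ by at least $3^{1/d}$, and every side is at most $3g$ by Claim 5.3. Since $B(1,n)\lesssim n\Delta\rho_{\min}$, the recursion has depth $O(\log(n\Delta))$. We follow at most $2n$ calls at each depth, and each costs $O(n^2)$. □

### 5.1 Folding achieves the bulk

**Theorem 5.2.** *The procedure* `fold-palette` *defines a continuous curve $\varphi$ on $[1,n]$, inside a cube of side $9B(1,n)$, such that for all real $x,y\in[1,n]$,*
$$\rho(x,y)\le\|\varphi(x)-\varphi(y)\|\le1134\,\Gamma\rho(x,y).$$

*Proof.* We use the invariants of Claim 5.3 (given below). The boxes are nested and shrink geometrically. Since $\delta(I)\le g/9$ for each call on an interval $I$, the intervals shrink too. Their endpoints, which we call *cut points*, are therefore dense. It suffices to prove both inequalities for cut points and extend $\varphi$ by continuity.

*No contraction.* For a call $([a,b],P,P')$, we prove two statements about the cut points produced within $D$ further steps. First, $\|\varphi(x)-\varphi(y)\|\ge\rho(x,y)$. Second, in every coordinate $i$,
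$$|\varphi_i(x)-P_i|\ge\rho(a,x),\qquad|\varphi_i(x)-P'_i|\ge\rho(x,b).\tag{3}$$
In (3), $P_i$ and $P'_i$ denote coordinates of the corners. We use induction on $D$. For $D=0$, both statements hold because every side of the box is at least $\rho(a,b)$.

In either kind of step, the child boxes occupy consecutive ranges of coordinate 1. Each is entered at the lower end of its range and left at the upper end. Let $x$ and $y$ lie in different children, with $x<y$. By (3) for the children, $\varphi_1(y)-\varphi_1(x)$ is at least the sum of

- the target distance from $x$ to the right end of its child,
- the diameter of the child between them, if there is one, and
- the target distance from the left end of the child of $y$ to $y$.

This sum is at least $\rho(x,y)$. Pairs in the same child are covered by induction, so the first statement holds.

Taking $x=a$ or $y=b$ gives (3) in coordinate 1. In a straight step, the same argument applies to all coordinates.

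Now consider a fold step and a coordinate $i\ge2$, and note that $\varepsilon\ell_i\ge\rho(a,b)$. The middle child stays at least $\varepsilon\ell_i$ away from both ends of $[0,\ell_i]$, so it satisfies (3). The first child inherits the first inequality of (3) by induction. It satisfies the second because it stays at least $\varepsilon\ell_i$ away from the upper end. The last child is symmetric.

*Bounded expansion.* First let $c$ be an endpoint of some interval of the recursion that contains $x\neq c$. Let $J$ be the deepest interval that contains $x$ and has $c$ as an endpoint. The child $J'$ of $J$ at $c$ lies between $x$ and $c$. In either step, the longest side $\ell_{\max}$ of a child box is at least a third of its parent's. By Claim 5.3,
$$\|\varphi(x)-\varphi(c)\|\le\ell_{\max}(J)\le3\ell_{\max}(J')\le486\,\Gamma\delta(J')\le486\,\Gamma\rho(x,c).$$

For general $x<y$, take the deepest interval that contains both. Go from $x$ to the right end of its child, across at most one whole child, and then to $y$. The total distance is at most $(486+162+486)\Gamma\rho(x,y)$. □

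**Claim 5.3.** *Every call on an interval $I$ satisfies*
$$\ell_{\max}\le3\ell_{\min},\qquad g\ge9B(I),\qquad\ell_{\max}\le162\,\Gamma\delta(I).$$
*In particular, $\ell_{\min}\ge g/3\ge3\delta(I)$, so $\varepsilon\le1/3$.*

*Proof.* The three conditions hold for the first call.

A straight step halves every side. Each child has bulk at most $B(I)\le g/18$. Its diameter is at least $\delta(I)/2$, by the triangle inequality. So all three conditions persist.

In a fold step, a child has sides $\ell_1/3$ and $f\ell_2,\dots,f\ell_d$, where $f\in\{1-\varepsilon,1-2\varepsilon\}\subseteq[1/3,1]$. Any two of these sides are within a factor of 3.

Let $\beta$ be the common bulk of the three children. By (2),
$$B(I)/3\le\beta\le3^{-1/d}\big(B(I)-\delta(I)\big).$$
Since $\varepsilon g\le3\delta(I)$, the geometric mean of a child's sides is at least
$$3^{-1/d}(1-2\varepsilon)g\ge3^{-1/d}\big(9B(I)-6\delta(I)\big)\ge9\beta.$$
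Finally, every side of a child $I'$ is at most $3g<54B(I)\le162\beta\le162\,\Gamma\delta(I')$. □

### 5.2 No palette can use less room

**Theorem 5.4.** *If $\varphi$ is a non-contracting palette for an ordered target, then the colors of $a,\dots,b$ have diameter $\gtrsim B(a,b)$.*

By restriction we may assume $a=1$ and $b=n$. Let $E$ be the set of colors and $W$ its diameter, so that $W\ge\rho(1,n)$.

The idea is to give each range of values a territory in color space. A large territory has a large boundary, and that boundary uses up empty space. The difficulty is that neighboring ranges touch, so the same empty space may serve as boundary at many scales. The triangle inequality will let us charge this space only once. We first set up the ranges and their territories.

*A tree of ranges.* Let $M=20000$ and $h_k=\rho(1,n)M^{-k}$. Let $L$ be the first index with $h_L<\rho_{\min}$. We build nested partitions of $[1,n]$ for the levels $k=0,\dots,L$. Their parts, called *nodes*, are intervals that are open on the right, except at $n$. A node $K$ of level $k$ will satisfy
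$$h_k/2\le\delta(K)\le h_k,$$
and we write $h(K)=h_k$.

The root is $[1,n]$. To split a node of level $k$, cut pieces of diameter exactly $h_{k+1}/2$ from its left end for as long as the remainder has diameter greater than $h_{k+1}$. This process ends, by uniform continuity. The last remainder has diameter greater than $h_{k+1}/2$, by the triangle inequality.

Let $K^*$ be the union of $K$ and its immediate neighbors on the same level. Every point at target distance less than $h(K)/2$ from a point of $K$ lies in $K^*$. If $c$ is a child of $K$, then $c^*\subseteq K^*$.

*Territories.* Tile $\mathbb{R}^d\setminus E$ by Whitney cubes. These are the maximal dyadic cubes $Q$ whose side satisfies $\ell(Q)\le\operatorname{dist}(Q,E)$. Maximality gives $\operatorname{dist}(Q,E)<3\ell(Q)$. It follows that the sides of two touching cubes differ by a factor of at most 2.

*Label* each cube $Q$ with a value $x_Q$ whose color is nearest to $Q$. Every point of $Q$ is within $4\ell(Q)$ of $\varphi(x_Q)$. Since $\varphi$ is non-contracting,
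$$\rho(x_Q,x_{Q'})\le12\,\ell(Q)\qquad\text{if $Q$ and $Q'$ touch.}\tag{4}$$

Say that $Q$ has *level* $k\ge0$ if $h_{k+1}<100\,\ell(Q)\le h_k$. Larger cubes have level $-1$. The levels of touching cubes differ by at most 1.

For a node $K$ of level $k$, let $V(K)$ be the total volume of the cubes that have level at least $k$ and label in $K^*$. We need two simple bounds:
$$V(\text{root})\le(2W)^d,\qquad V(K)\ge\big(h(K)/100\big)^d\ \text{ if $K$ contains an integer.}\tag{5}$$
The first holds because the cubes of level at least 0 lie within $h_0/25$ of $E$. For the second, let $x\in K$ be an integer, and consider a cube that comes within $h_k/200$ of $\varphi(x)$. Its side is at most $h_k/200$, and its label is within target distance $h_k/40$ of $x$. So it is counted in $V(K)$.

*Proof of Theorem 5.4.* By Lemma 5.5 below, it suffices to show that
$$\sum_K h(K)\,m(K)^\theta\lesssim W$$
for every probability measure $m$ on $\{1,\dots,n\}$. Only nodes with $m(K)>0$ contribute, and these contain an integer. Let $V_0=V(\text{root})$ and $\lambda_i=2^i/V_0$. We group the nodes by the ratio $m(K)/V(K)$.

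By Lemma 5.6 (also below) applied to the root, the nodes with ratio at most $\lambda_0$ contribute $\lesssim\lambda_0^\theta V_0=V_0^{1/d}$.

For $i\ge1$, consider the maximal nodes with ratio greater than $\lambda_{i-1}$. They are disjoint, so their values of $V$ sum to at most $1/\lambda_{i-1}$. Apply Lemma 5.6 to each of them. It follows that the nodes with ratio in $(\lambda_{i-1},\lambda_i]$ contribute
$$\lesssim\lambda_i^\theta/\lambda_{i-1}=2\cdot2^{-i/d}V_0^{1/d}.$$
Summing over $i$ and using (5) completes the proof. □

**Lemma 5.5.** *For every subdivision of $[1,n]$ there is a probability measure $m$ on $\{1,\dots,n\}$ such that the weight of the subdivision is $\lesssim\sum_K h(K)\,m(K)^\theta$.*

*Proof.* Given $x_0,\dots,x_{3^D}$, define $q(u)=x_{\lfloor3^Du\rfloor}$ on $[0,1]$. Let $m$ be the distribution of $q(u)$ for uniform $u$. The weight is the sum of $\gamma^j\rho(q(u),q(u'))$ over all triadic intervals $[u,u']$ of length $3^{-j}$, for $0\le j\le D$.

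Each nonzero distance in this sum lies in $(h_k,Mh_k]$ for some $1\le k\le L$. In that case $q(u)$ and $q(u')$ lie in different nodes of level $k$. Let $N_{jk}$ count the triadic intervals of length $3^{-j}$ whose ends are sent to different nodes of level $k$. The weight is at most
$$M\sum_{k}h_k\sum_j\gamma^jN_{jk}.$$

Fix $j$ and $k$. The sets $q^{-1}(K)$, for $K$ of level $k$, are intervals of length $m(K)$ that partition $[0,1]$. Call one *long* if its length is at least $3^{-j}$, and *short* otherwise. A counted triadic interval either contains an endpoint of a long interval or is covered by short ones. Hence
$$N_{jk}\le4\sum_{K\text{ of level }k}\min\big(1,3^jm(K)\big).$$
Finally, $\sum_{j\ge0}\gamma^j\min(1,3^j\mu)\lesssim\mu^\theta$ for $0\le\mu\le1$. To see this, split the sum where $3^j\mu$ passes 1; both parts are geometric. □

**Lemma 5.6.** *If a node $K_0$ contains an integer, then*
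$$\sum_{K}h(K)\,V(K)^\theta\lesssim V(K_0),$$
*where the sum is over $K_0$ and its descendants.*

*Proof.* For a node $K$ of level $k$, let $F(K)$ be the sum of $\ell(Q)^{d-1}$ over the cubes that have level exactly $k$ and label in $K^*$. Each cube is counted by at most three nodes, and each such node has $\delta(K)\le100M\ell(Q)$. Therefore, summing over the subtree of $K_0$,
$$\sum_{K}\delta(K)F(K)\le300M\,V(K_0).\tag{$*$}$$

Define $A(K)=F(K)$ on level $L$. On the other levels, define
$$A(K)=F(K)+\min_{c}A(c),$$
where $c$ ranges over the children of $K$. Thus $A(K)$ is the least sum of $F$ along a chain from $K$ down to level $L$. It bounds the area needed to cut through the territory of $K$.

Let $S$ be the sum in the lemma. Fix a node $K$ of level less than $L$, and put $\tau=V(K)^\theta/40$. Call a child $c$ *exceptional* if it is one of the first two or last two children, or if $V(c)^\theta>\tau$. Call it *ordinary* otherwise.

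*Exceptional children.* We have $V(c)\le V(K)$ and $\sum_cV(c)\le3V(K)$. Since $\theta\ge1/2$, the condition $V(c)^\theta>\tau$ implies $V(c)>V(K)/1600$. So there are at most $4804$ exceptional children. Together they contribute at most
$$\tfrac{4804}{M}\,h(K)V(K)^\theta\le\tfrac14h(K)V(K)^\theta$$
to $S$.

*Ordinary children.* Let $c$ be ordinary. By Claim 5.7 (given below), $V(c)^\theta$ is at most the sum of $A$ over the five consecutive children centered at $c$. Since $V(c)^\theta\le\tau$, this remains true with $A$ replaced by $\min(A,\tau)$. Using $h(c)\le2\delta(c)$, we get
$$\sum_{c\text{ ordinary}}h(c)V(c)^\theta\le10\sum_c\delta(c)\min(A(c),\tau).$$

Write $A_{\min}=\min_cA(c)=A(K)-F(K)$, and set
$$T(K)=\sum_c\delta(c)A(c)-\delta(K)A_{\min}.$$
We claim that
$$\sum_c\delta(c)\min(A(c),\tau)\le\delta(K)\tau+T(K).$$
If $A_{\min}\le\tau$, the right side is at least $\sum_c\delta(c)A(c)$, which suffices. If $A_{\min}>\tau$, the right side minus the left side is at least
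$$\Big(\sum_c\delta(c)-\delta(K)\Big)(A_{\min}-\tau),$$
and this is nonnegative by the triangle inequality. So the ordinary children contribute at most $\frac14h(K)V(K)^\theta+10\,T(K)$ to $S$.

*Summation.* Add these bounds over all nodes of level less than $L$ in the subtree of $K_0$. The terms $\delta(K)A(K)$ in $\sum T(K)$ telescope. Because $A=F$ on level $L$, we obtain $\sum T(K)\le\sum\delta(K)F(K)$, with the last sum over the whole subtree. By $(*)$,
$$S-h(K_0)V(K_0)^\theta\le\tfrac12S+3000M\,V(K_0).$$
The sum $S$ is finite, and (5) gives $h(K_0)V(K_0)^\theta\le100\,V(K_0)$. The lemma follows. □

**Claim 5.7.** *If $K_{-2},\dots,K_2$ are five consecutive nodes of one level, and $K$ denotes the middle one, then $V(K)^\theta\le\sum_{i=-2}^{2}A(K_i)$.*

*Proof.* Let $k$ be their level. Choose chains that attain $A(K_{-2})$ and $A(K_2)$, and pick points $u$ and $u'$ in their respective last nodes. Let $U$ be the closure of the union of all cubes that have level at least $k$ and label in $(u,u')$. Its volume $|U|$ is at least $V(K)$.

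All cubes sufficiently near a point of $E$ have the same label, so $U$ is a finite union of boxes. Each piece of its boundary lies between a chosen cube $Q$ and a touching cube $Q'$ that was not chosen. There are two cases.

- The level of $Q'$ is less than $k$. Then $Q$ has level exactly $k$, and its label lies in one of the five nodes. So $Q$ is counted in $F(K_{-1})$ or $F(K_1)$.
- The label of $Q'$ lies outside $(u,u')$, say $x_{Q'}\le u<x_Q$. Let $j\ge k$ be the level of $Q$. By (4), $\rho_{\min}\le\rho(x_{Q'},x_Q)<h_j/2$. Hence $j<L$. Since the target is ordered, $\rho(u,x_Q)<h_j/2$ as well. So $Q$ is counted in $F$ of the level-$j$ node on the chain through $u$. The case $x_{Q'}\ge u'$ is symmetric.

A cube has surface area $2d\,\ell(Q)^{d-1}$. The surface area of $U$ is therefore at most
$$2d\big(A(K_{-2})+F(K_{-1})+F(K_1)+A(K_2)\big).$$
A finite union of axis-parallel boxes has surface area at least $2d\,|U|^\theta$, by the Loomis–Whitney inequality [11]. Since $F\le A$, the claim follows. □

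## 6 Results

We apply Theorem 5.1 to three kinds of targets. As before, $d\ge2$ is fixed.

**Hierarchies of modes:** Suppose the values are grouped into modes and nested submodes. Let the target distance of two values be a weight attached to their smallest common group, with larger groups having larger weights. This is an ultrametric, and a depth-first listing makes it ordered. Theorem 5.1 removes the dependence on the spread from the ratio of [5].

**Corollary 6.1.** *Every ultrametric on $n$ points with spread $\Delta$ can be embedded in $\mathbb{R}^d$ with distortion within a constant factor of the minimum, in $O(n^4+n^3\log\Delta)$ real arithmetic operations.*

**Contrast within a mode:** Now let $\rho(i,j)=w(|i-j|)$, where $w$ is increasing and concave with $w(0)=0$. For every interval of $N\ge1$ steps,
$$B(a,a+N)\asymp\sum_{j:\,3^j\le N}3^{j/d}\,w(N/3^j).\tag{6}$$

For the upper bound, Jensen's inequality bounds the inner sum at depth $j$ by $3^jw(N/3^j)$. At depths with $3^j>N$, we use the bound $Nw(1)$ instead. These depths contribute $\lesssim N^{1/d}w(1)$ in total, which is at most a constant times the last term of (6).

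For the lower bound, take $D=\lfloor\log_3N\rfloor$ and $x_i=a+\lfloor iN/3^D\rfloor$. Each piece at depth $j$ has at least $N/(2\cdot3^j)$ steps. By concavity, its diameter is at least $w(N/3^j)/2$.

Taking $w(t)=t^\alpha$ and maximizing over $N$ gives the following.

**Corollary 6.2.** *Uniformly in $0<\alpha\le1$ and $n\ge2$, the least distortion of $|i-j|^\alpha$ on $\{1,\dots,n\}$ in $\mathbb{R}^d$ is*
$$\asymp\sum_{j\ge0:\,3^j<n}3^{\,j(1/d-\alpha)}.$$

In a three-dimensional color space, the cube root is thus the limit of contrast enhancement:

| Exponent | Least distortion in $\mathbb{R}^3$ |
|---|---|
| $1/3<\alpha\le1$ | $\Theta\big(\min\{\log n,\ 1/(\alpha-1/3)\}\big)$ |
| $\alpha=1/3$ | $\Theta(\log n)$ |
| fixed $\alpha<1/3$ | $\Theta(n^{1/3-\alpha})$, with constants depending on $\alpha$ |

**Scalability:** As in [1], view the data as a distribution $\mathscr D$ on the real line. For values $x<y$, let
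$$R(x,y)=\tfrac12\mathscr D\big([x,y]\big)+\tfrac12\mathscr D\big((x,y)\big)$$
be the difference of their mid-ranks. Under $R$, a prominent value is automatically far from its neighbors.

Fix an integer $v\ge2$. Let $w:[0,\infty)^2\to[0,\infty)$ be subadditive, nondecreasing in each argument, and positive when both arguments are positive. On any finite set of values,
$$\rho(x,y)=w\big(y-x,\ R(x,y)+1/v\big)\qquad(x<y)$$
is an ordered target. Let $\hat\rho$ be the same target with $\mathscr D$ replaced by the empirical distribution of $s$ independent samples.

**Corollary 6.3.** *Let $0<\eta<1$ and $s\ge Cv\ln(v/\eta)$, for a large absolute constant $C$. With probability at least $1-\eta$, the following holds for every such $w$ and every finite set of values. The palette computed from $\hat\rho$ has distortion, measured against $\rho$, within a constant factor of the minimum for $\rho$.*

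*Proof.* Generate each sample by applying the quantile function of $\mathscr D$ to a uniform point of $[0,1]$. Divide $[0,1]$ into $10v$ equal cells. By the Chernoff bound [8], a given cell receives a fraction $(1\pm0.1)/(10v)$ of the points, except with probability at most $2e^{-s/(3000v)}$. By a union bound, all cells do so with probability at least $1-\eta$.

An interval of values of mass $t$ corresponds to an interval of $[0,1]$ of length $t$. Its empirical mass therefore lies between $0.9(t-0.2/v)$ and $1.1(t+0.2/v)$. So the empirical and true versions of $R+1/v$ are within a factor of 2 for all pairs.

By monotonicity and subadditivity of $w$, we get $\rho/2\le\hat\rho\le2\rho$. The distortions of any palette against the two targets then differ by a factor of at most 4, and Theorem 5.1 applies. □

The guarantee holds for all sets of values at once. The values to be colored may therefore be the prominent values and quantiles found from the same sample.

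## 7 Conclusion

For ordered targets in any fixed dimension $d\ge2$, the bulk recursion determines both the least distortion and the smallest gamut up to constant factors. One palette attains both, and for the rank-based targets of Section 6 it can be computed from a sample whose size does not depend on the dataset.

The results are theoretical. The constants in the proofs are large, and the model covers only color distances, leaving out design rules such as monotone lightness. It remains open whether the approximation ratio can be made independent of $d$, and whether a similar theorem holds for bivariate data.

## References

[1] A simple and efficient sampling method for generating colormaps of large data. Sandia National Laboratories, SAND2013-4171C, 2013.

[2] I. Altaf and M. Csörnyei. On the modulus of continuity of functions whose image has positive measure, and metric embeddings into $\mathbb{R}^d$ without shrinking. arXiv:2504.06488, 2025.

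[3] P. Assouad. Plongements lipschitziens dans $\mathbb{R}^n$. *Bulletin de la Société Mathématique de France*, 111, 1983.

[4] M. Bădoiu, J. Chuzhoy, P. Indyk, and A. Sidiropoulos. Embedding ultrametrics into low-dimensional spaces. In *Symposium on Computational Geometry*, 2006.

[5] M. de Berg, K. Onak, and A. Sidiropoulos. Fat polygonal partitions with applications to visualization and embeddings. *Journal of Computational Geometry*, 4, 2013. arXiv:1009.1866.

[6] R. Bujack, T. L. Turton, F. Samsel, C. Ware, D. H. Rogers, and J. Ahrens. The good, the bad, and the ugly: A theoretical framework for the assessment of continuous colormaps. *IEEE Transactions on Visualization and Computer Graphics*, 24(1), 2018.

[7] G. C. David and V. Vellis. Bi-Lipschitz geometry of quasiconformal trees. *Illinois Journal of Mathematics*, 66, 2022.

[8] D. Dubhashi and A. Panconesi. *Concentration of Measure for the Analysis of Randomized Algorithms*. Cambridge University Press, 2009.

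[9] D. A. Herron and D. Meyer. Quasicircles and bounded turning circles modulo bi-Lipschitz maps. *Revista Matemática Iberoamericana*, 28, 2012.

[10] I. Kapovich. Sequence distortion for metric spaces. arXiv:2607.23713, 2026.

[11] L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bulletin of the AMS*, 55, 1949.

[12] K. Luosto. Ultrametric spaces bi-Lipschitz embeddable in $\mathbb{R}^n$. *Fundamenta Mathematicae*, 150, 1996.

[13] J. Matoušek and A. Sidiropoulos. Inapproximability for metric embeddings into $\mathbb{R}^d$. *Transactions of the AMS*, 362, 2010.

[14] P. Nardini, M. Chen, M. Böttinger, G. Scheuermann, and R. Bujack. Automatic improvement of continuous colormaps in Euclidean colorspaces. *Computer Graphics Forum*, 40(3):361–373, 2021.

[15] G. Peano. Sur une courbe, qui remplit toute une aire plane. *Mathematische Annalen*, 36, 1890.

[16] W. S. Robinson. A method for chronologically ordering archaeological deposits. *American Antiquity*, 16, 1951.

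[17] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
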